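\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hinf}{H_\infty}
\newcommand{\Rs}{\mathsf R}
\newcommand{\RG}{R_{\mathrm{LQG}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Rate-cost Trade-offs in $\Hinf$ Control\\ with Disturbances and Randomized Coding}
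\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication is needed to attain a prescribed $\Hinf$ gain $\gamma$ for a multivariable linear plant with process and measurement disturbances, under standard stabilizability, detectability and rank assumptions. The coder may randomize. The gain bound must hold in expectation, up to an additive term that depends only on the initial state, for every disturbance sequence fixed in advance. Rate and power are time averages. For every $\gamma$ above the analog optimum, we give a convex frequency-domain formula $\Rs(\gamma)$ and prove that it is the supremum of the LQG directed-information rate-cost function over Gaussian disturbance spectra. It is exactly the capacity threshold for a Gaussian channel with noiseless feedback and at least $m$ uses per sample, where $m$ is the number of control inputs. For a bit pipe with variable-length codes and shared dither, it is the minimum rate to within $0.255m+1$ bits. Randomization is essential. Near the optimal gain, deterministic coders need asymptotically at least twice as many bits for a fully observed unstable scalar plant. For a certain two-state plant they need unboundedly many, whereas $1.76$ bits per sample suffice with dither.
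\end{abstract}

\section{Introduction}

\subsection{Literature Context}
A feedback loop closed over a radio link or a shared bus must reject disturbances using only what the link can carry. Wind on an aircraft and load changes in a power network rarely come with a reliable statistical model. The designer then wants a worst-case guarantee and needs to know how much communication it takes.

For stability alone, the answer is the data-rate theorem \cite{TM,NE}. The threshold for a plant with state matrix $A$ is
\begin{align}
h(A)\defeq\sum_{|\lambda_i(A)|>1}\log|\lambda_i(A)|. \label{eq:drt}
\end{align}
When the disturbance statistics are known, the price of performance is also well understood. In linear quadratic Gaussian (LQG) control it is governed by a minimum of directed information \cite{TSM,Silva,Tanaka,KH}. For single-input single-output loops, a dithered quantizer comes within $1.254$ bits of that minimum \cite{Silva}. Directed information determines the finite-horizon rate of nonlinear stochastic plants up to a logarithmic gap \cite{Atay}. Optimal linear control over a Gaussian channel, with white disturbances, is treated in \cite{JRB}.

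Much less is known for the $\Hinf$ criterion. The logarithmic quantizers of \cite{Elia,FuXie} guarantee a gain but have infinitely many levels. Martins \cite{Martins} showed that feedback taking finitely many values on each finite horizon cannot give an unstable plant a finite $\ell_p$ gain. Input-to-state stability with a nonlinear gain remains possible; see \cite{ZY} for a recent treatment. Malik, Kostina and Hassibi \cite{MKH} introduced the $\Hinf$ rate-cost function as a counterpart of the LQG one. They found its high-rate behavior for a scalar plant whose only uncertainty is its initial state. They left a vector converse, process noise and measurement noise for future work.

In source coding, the minimax rate of a class of sources goes back to Sakrison \cite{Sakrison}, and universal dithered quantization to Ziv \cite{Ziv}. Causal coding of individual sequences at high resolution is studied in \cite{LZ}. These works have no feedback loop, and their distortion target does not scale with the energy of the source.

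\subsection{Contributions}
We treat vector plants with both process and measurement disturbances. Our model departs from that of \cite{MKH} in three ways. First, in view of \cite{Martins}, we constrain the average rate or power, with an allowance polylogarithmic in the disturbance energy. Second, the initial state enters through an additive term in the cost bound. Third, the coder may randomize, and the disturbance is arbitrary but does not react to the random numbers or the channel noise.

Under the assumptions of Section~\ref{sec:prelim}, and for $\gamma$ above the analog optimum, the trade-off is governed by
\begin{align}
\Rs(\gamma)\defeq h(A)+\inf_{K:\ \norm{T_K}_\infty<\gamma}\ \frac1{4\pi}\int_{-\pi}^{\pi}
\log\det\!\Big(I+\Phi\,U_K(\gamma^2I-T_K^*T_K)^{-1}U_K^*\Big)\,d\omega. \label{eq:main}
\end{align}
Here $K$ ranges over stabilizing linear controllers. The maps $T_K$ and $U_K$ take the disturbance to the weighted output and to the control, and $\Phi$ is the Popov function of the plant. Thus \eqref{eq:main} adds an explicit price of performance to \eqref{eq:drt}. For a plant with $m$ inputs, we prove the following.
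\begin{enumerate}
\item $\Rs(\gamma)$ is the supremum, over Gaussian disturbance spectra, of the directed information needed to keep the LQG cost within $\gamma^2$ times the disturbance power.
\item $\Rs(\gamma)$ is the exact capacity threshold for a Gaussian channel with noiseless feedback and at least $m$ uses per sample. One strategy therefore handles all disturbance sequences at the capacity demanded by the hardest \emph{known} Gaussian disturbances.
\item Over a bit pipe with shared dither, the minimum rate lies between $\Rs(\gamma)$ and $\Rs(\gamma)+0.255m+1$. If only the encoder randomizes, $\Rs(\gamma)+1.9m+1$ bits suffice.
\item No bounded gap of this kind holds for deterministic coders, even for scalar plants.
\end{enumerate}
To our knowledge, \eqref{eq:main} and these statements are new. Several of the tools are borrowed. Noise shaping around a dithered quantizer comes from the Gaussian theory \cite{Silva,DO}, and \cite{DO} proves a related convexity property for scalar Gaussian sources. Backward adaptation of the step size is classical \cite{Jayant}. We equalize channel uses with the geometric mean decomposition \cite{JHL}. Our compander is an analog version of the logarithmic quantizer of \cite{Elia,MKH}. The main new steps are a minimax argument over controllers and spectra, and a telescoping estimate that bounds the rate and the power for each individual disturbance.

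\subsection{Paper Organization}
Section~\ref{sec:prelim} states the problem and parametrizes the closed loop. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:ach} gives the matching schemes. Section~\ref{sec:ex} evaluates the bounds for two plants and compares them with deterministic coding. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
A star denotes the conjugate transpose, and $\norm{\cdot}$ is the Euclidean or spectral norm. For a sequence, $\norm{w}_N^2\defeq\sum_{t=0}^{N-1}\norm{w_t}^2$. We write $\oint f$ for the mean of $f$ over the unit circle. A transfer function is \emph{stable} if it is real-rational and proper with all poles in the open unit disk. The symbol $c$ denotes constants that do not depend on the horizon, the initial state or the disturbance. Statements use bits and $\log=\log_2$. In proofs, all rates, including $\Rs$ and $h(A)$, are converted to nats.

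\subsection{Dynamical System}
The plant is
\begin{align}
x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad y_t=Hx_t+Ew_t, \label{eq:plant}
\end{align}
with state $x_t\in\R^d$, control $u_t\in\R^m$, disturbance $w_t\in\R^{d_w}$ and measurement $y_t$. We assume throughout:
\begin{itemize}
\item[(A1)] $(A,B)$ and $(A,G)$ are stabilizable, and $(H,A)$ is detectable.
\item[(A2)] The rank of $\begin{bmatrix}A-zI&G\\H&E\end{bmatrix}$ is constant on $|z|=1$.
\end{itemize}
Given (A1), condition (A2) holds for exact state observation ($H=I$, $E=0$). It also holds for separate process and sensor disturbances ($GE^*=0$, $EE^*\succ0$). We put $\cE_N\defeq\norm{x_0}^2+\norm{w}_N^2$.

\subsection{Communication Channel}
At time $t$ the encoder knows $y_0,\dots,y_t$, and the controller chooses $u_t$ from the channel outputs received so far. Both may use a shared random seed. All maps are measurable. We consider two channels.
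\begin{itemize}
\item \emph{Bit pipe.} At each time the encoder sends one word of a binary prefix-free code. The code may depend on the seed and on earlier words. The \emph{expense} at time $t$ is the length of the word.
\item \emph{Gaussian channel.} At each time the encoder makes $k$ successive uses of the channel $\hat a=a+\xi$, with independent standard normal noises $\xi$. It learns each output before the next use. The expense at time $t$ is the sum of the $k$ squared inputs.
\end{itemize}
The expense has \emph{average at most $\beta$} if, for some $c$ and all $N$, $x_0$ and $w$,
\begin{align}
\E\sum_{t<N}(\text{expense at time }t)\le\beta N+c\log^2(2+\cE_N). \label{eq:avg}
\end{align}
The last term is $o(N)$ for every disturbance of polynomial growth. We then say that the strategy uses \emph{rate} $\beta$ on the bit pipe, or \emph{capacity} $\frac k2\log(1+\beta/k)$ on the Gaussian channel.

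\subsection{$\Hinf$ control objective}
Fix $W,Q\succ0$. Let $\zeta_t\defeq(W^{1/2}x_t,Q^{1/2}u_t)$ and $J_N\defeq\norm{\zeta}_N^2$.

\begin{problem}\label{prob}
Given $\gamma$, find one causal strategy and a constant $b$ such that
\begin{align}
\E J_N\le\gamma^2\norm{w}_N^2+b\,(1+\norm{x_0}^2)\qquad\text{for all }N,\ x_0,\ w. \label{eq:gain}
\end{align}
In \eqref{eq:avg} and \eqref{eq:gain} the sequence $w$ is fixed, and the expectation is over the seed and the channel noise.
\end{problem}

\begin{definition}
The rate-cost function $R(\gamma)$ is the infimum of the rates at which Problem~\ref{prob} is solvable over the bit pipe. The capacity-cost function $C_k(\gamma)$ is the corresponding infimum for the Gaussian channel.
\end{definition}

For an internally stabilizing proper rational controller $u=Ky$, let $T_K$ and $U_K$ be the maps from $w$ to $\zeta$ and to $u$. Put $\gamma_0\defeq\inf_K\norm{T_K}_\infty$. The Popov function in \eqref{eq:main} is
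\[
\Phi(z)\defeq Q+\big[(zI-A)^{-1}B\big]^*W\big[(zI-A)^{-1}B\big].
\]

We now parametrize the loop. Choose $L$ with $A-LH$ Schur, and run the observer
\[
\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-H\hat x_t),\qquad\hat x_0=0 .
\]
The residual $y-H\hat x$ does not depend on $u$. Its transfer function from $w$ is stable and, by (A2), has constant rank on the circle. Row reduction over the ring of stable functions \cite{Vid} gives a stable filter with stable inverse that turns this transfer function into $\left[\begin{smallmatrix}T_3\\0\end{smallmatrix}\right]$, with $T_3T_3^*\succ0$ on the circle. Let $r$ be the top block of the filtered residual.

As in \cite{MKH}, let $P$ be the stabilizing solution of the Riccati equation for $(A,B,W,Q)$. Put $R_e\defeq Q+B^*PB$ and $K_0\defeq R_e^{-1}B^*PA$. For any strategy, define $s$ by
\begin{align}
u_t=-K_0\hat x_t+R_e^{-1/2}s_t. \label{eq:s}
\end{align}
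Up to an exponentially decaying response to $x_0$,
\begin{align}
\zeta=T_1w+T_2s,\qquad u=U_1w+Ms,\qquad r=T_3w . \label{eq:youla}
\end{align}
All five maps are stable, and $M=\big(I-K_0(zI-A+BK_0)^{-1}B\big)R_e^{-1/2}$. The determinant of $M$ is $\det M(\infty)\det(zI-A)/\det(zI-A+BK_0)$. Completion of squares and Jensen's formula give
\begin{align}
T_2^*T_2=M^*\Phi M=I,\qquad\oint\ln|\det M|=\ln|\det M(\infty)|+h(A). \label{eq:inner}
\end{align}
By the Youla parametrization \cite{Vid}, the pairs $(T_K,U_K)$ are exactly those produced by $s=\Theta r$ with $\Theta$ stable. We write
\[
T\defeq T_1+T_2\Theta T_3,\quad U\defeq U_1+M\Theta T_3,\quad X\defeq M^{-1}U,\quad\Lambda\defeq\gamma^2I-T^*T .
\]
Then \eqref{eq:main}, in nats, reads
\begin{align}
\Rs(\gamma)=h(A)+\tfrac12F_*,\qquad F_*\defeq\inf_{\Theta\text{ stable},\ \norm{T}_\infty<\gamma}F(\Theta),\qquad F(\Theta)\defeq\oint\ln\det(I+X\Lambda^{-1}X^*). \label{eq:F}
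\end{align}
The function $M^{-1}$ may have poles on the circle. Since it is rational, $\ln(1+\norm{M^{-1}})$ is integrable. Hence $F_*<\infty$ for $\gamma>\gamma_0$. The same fact supplies the majorant whenever we use dominated convergence below.

\section{Converse}\label{sec:converse}

In this section we test a strategy against stationary Gaussian disturbances. Each spectrum gives a lower bound in terms of a linear controller that depends on that spectrum. A minimax argument then produces a single controller.

Let $\cS$ be the set of $d_w\times d_w$ trigonometric polynomials with real coefficients that are positive definite on the circle.

\begin{definition}[Gaussian benchmark]\label{def:lqg}
For $S\in\cS$, let $(w_t)_{t\in\mathbb Z}$ be centered, stationary and Gaussian with spectrum $S$. Set $x_0=\sum_{j\ge0}(A-LH)^j(G-LE)w_{-1-j}$, so that $x-\hat x$ is stationary. A \emph{policy} makes $u_t$ a function of $y_0,\dots,y_t$ and of randomness independent of $w$. Define $\RG(S,\gamma)$ as the infimum of
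\begin{align}
\limsup_{N\to\infty}\frac1NI(w;u_0,\dots,u_{N-1})\quad\text{over policies with}\quad\limsup_{N\to\infty}\frac1N\E J_N\le\gamma^2\oint\tr S. \label{eq:lqg}
\end{align}
\end{definition}

The mutual information in \eqref{eq:lqg} is the directed information from $y$ to $u$; see the proof of \cite[Lem.~3.1]{Silva}. So $\RG$ is the rate-cost function of \cite{Silva,Tanaka,KH} for colored noise.

\begin{theorem}\label{th:conv}
Assume (A1), (A2) and $\gamma>\gamma_0$. For every $k\ge1$,
\[
\Rs(\gamma)\le\sup_{S\in\cS}\RG(S,\gamma)\le\min\{R(\gamma),C_k(\gamma)\}.
\]
\end{theorem}

The proof uses the following function of an $m\times m$ matrix $Z\succeq0$:
\[
\psi(Z)\defeq\inf_{Y\succ0}\big\{\tr(YZ)+\ln\det(I+Y^{-1})\big\}.
\]
Its properties are proved in Appendix~\ref{ap:psi}.

\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(a)] $\psi$ is continuous and concave, and $0\le\psi(Z)\le m+m\ln(1+\norm Z)$.
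\item[(b)] The map $\Xi\mapsto\tr(\Xi\Xi^*)+\psi(\Xi\Xi^*)$ is convex.
\item[(c)] If $\Sigma\succ0$, then $\psi(Z)\le\tr\Sigma+\ln\det(Z+\Sigma)-\ln\det\Sigma$.
\item[(d)] If $\Lambda\succ0$, then $\max_{S\succeq0}\{\psi(XSX^*)-\tr(\Lambda S)\}=\ln\det(I+X\Lambda^{-1}X^*)$. The maximum is attained at $S=\Lambda^{-1}-(\Lambda+X^*X)^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
For the second inequality, apply a solution of Problem~\ref{prob} to the pair $(x_0,w)$ of Definition~\ref{def:lqg}. Averaging \eqref{eq:gain} gives the cost constraint in \eqref{eq:lqg}. The mean of the last term in \eqref{eq:avg} is $O(\log^2N)$. The information in \eqref{eq:lqg} is at most the information between $w$ and the channel outputs, given the seed. On the bit pipe this is at most the expected total length. On the Gaussian channel it is at most the sum of $\frac12\ln(1+\E a^2)$ over all uses, even with feedback. Concavity of the logarithm then gives the claim.

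For the first inequality, let $\cH$ be the Hilbert space of parameters $\Theta$ with real, causal, square-summable impulse response. Define
\[
\cL(\Theta,S)\defeq\oint\big[\psi(XSX^*)-\tr(\Lambda S)\big],\qquad\Theta\in\cH .
\]
By \eqref{eq:F}, it suffices to prove
\begin{align}
\inf_{\Theta\in\cH}\cL(\Theta,S)&\le2\RG(S,\gamma)-2h(A)\quad\text{for all }S\in\cS, \label{eq:c1}\\
F_*&\le\sup_{S\in\cS}\inf_{\Theta\in\cH}\cL(\Theta,S). \label{eq:c2}
\end{align}
Steps 1--4 prove \eqref{eq:c1}. In them we fix $S$ and a feasible policy whose information rate $I_\infty$ in \eqref{eq:lqg} is finite.

\emph{Step 1: passing to stationary sequences.}
Let $\Lim a_t$ be the limit of the Abel means $(1-\tau)\sum_{t\ge0}\tau^ta_t$ along a fixed ultrafilter as $\tau\uparrow1$. On sequences with $\sum_{t<N}|a_t|=O(N)$, this limit is linear and shift invariant. It is at most the upper limit of the Ces\`aro means.

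On scalar random sequences with $\sum_{t<N}\E f_t^2=O(N)$, put $\langle f,f'\rangle\defeq\Lim\E f_tf'_t$. After factoring out null sequences and completing, we obtain a Hilbert space on which the shift is unitary. Since $W,Q\succ0$, the entries of $w,x,u,s,\zeta$ belong to it. So do those of the stationary process $r=T_3w$. Their shifts form a wide-sense stationary sequence in which $w$ still has spectrum $S$. Decaying transients are null, so \eqref{eq:youla} and the state equation hold exactly. Spans and spectra below refer to this space. We write $S_f$ for the density of the absolutely continuous part of the spectral measure of $f$.

\emph{Step 2: a causal linear part.}
By the choice of $x_0$, the residual $y-H\hat x$ is a causal function of the stationary process $r$. Hence $s_t$ is a function of $r_{\le t}$ and the independent randomness. For each $j\in\mathbb Z$, the Gaussian vector $w_{t+j}-\E[w_{t+j}\mid r_{\le t}]$ is independent of both, so it is orthogonal to $s_t$. This orthogonality passes to the limit.

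It follows that the projection of $s$ on the closed span of all shifts of $w$ lies in the closed span of the present and past of $r$. The spectrum of $r$ is bounded and uniformly positive definite. Therefore
\[
s=\Theta r+\nu,\qquad\Theta\in\cH,
\]
with $\nu$ orthogonal to all shifts of $w$. Thus $\zeta=Tw+T_2\nu$ and $u=Uw+M\nu$. Since $T_2^*T_2=I$, the cost constraint gives
\begin{align}
\oint\tr S_\nu\le\oint\tr(\Lambda S). \label{eq:budget}
\end{align}

\emph{Step 3: the information rate.}
Choose $K_1$ with $A-GK_1$ Schur, and let $v\defeq w+K_1x$. For any $n$ and any matrices $A_j,B_j$, put
\[
e_t\defeq v_t+\sum_{j=1}^nA_jv_{t-j}+\sum_{|j|\le n}B_ju_{t+j}.
\]
For $t\ge n$, the difference $e_t-w_t$ is a function of $w_{<t}$ and $u_0,\dots,u_{t+n}$. The Gaussian maximum-entropy bound gives
\[
2I(w_t;u_0,\dots,u_{t+n}\mid w_{<t})\ge\oint\ln\det S-\ln\det\E e_te_t^* .
\]
Here we used the prediction formula of \cite{WM}: the one-step prediction error covariance of a stationary sequence $f$ has log-determinant $\oint\ln\det S_f$.

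By the chain rule, the Ces\`aro means of the left side have upper limit at most $2I_\infty$. For any $Z\succ0$,
\[
\ln\det\E e_te_t^*\le\ln\det Z+\tr(Z^{-1}\E e_te_t^*)-d_w .
\]
Applying $\Lim$ and optimizing over $Z$ yields
\begin{align}
2I_\infty\ge\oint\ln\det S-\ln\det\big(\Lim\E e_te_t^*\big). \label{eq:info}
\end{align}

Let $f^\perp$ be the component of $f$ orthogonal to all shifts of $u$. The one-step prediction error of $v^\perp$ is a limit of sequences of the form $e$. So the log-determinant in the last term of \eqref{eq:info} may be replaced by $\oint\ln\det S_{v^\perp}$.

Projecting the state equation gives $x^\perp_{t+1}=(A-GK_1)x_t^\perp+Gv^\perp_t$. Hence
\[
w^\perp=\big(I-K_1(zI-A+GK_1)^{-1}G\big)v^\perp .
\]
This filter has determinant $\det(zI-A)/\det(zI-A+GK_1)$, whose log-modulus has mean $h(A)$. Therefore
\begin{align}
2I_\infty-2h(A)\ge\oint\big[\ln\det S-\ln\det S_{w^\perp}\big]. \label{eq:info2}
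\end{align}

\emph{Step 4: combining the two bounds.}
Let $\delta>0$ and $\Sigma\defeq S_\nu+\delta I$. Estimate $w$ from $u$ by the noncausal filter $SX^*(XSX^*+\Sigma)^{-1}M^{-1}$, set to zero on a null set that carries the singular spectrum. The spectrum of the estimate is at most $S$, so the filter is admissible. The spectrum of its error dominates $S_{w^\perp}$ and is at most
\[
S-SX^*(XSX^*+\Sigma)^{-1}XS .
\]
This matrix has determinant $\det S\det\Sigma/\det(XSX^*+\Sigma)$. By \eqref{eq:info2}, Lemma~\ref{lem:psi}(c) and \eqref{eq:budget},
\[
2I_\infty-2h(A)\ge\oint\big[\psi(XSX^*)-\tr\Sigma\big]\ge\cL(\Theta,S)-m\delta .
\]
Letting $\delta\downarrow0$ proves \eqref{eq:c1}.

\emph{Step 5: one parameter for all spectra.}
The function $\cL$ is concave in $S$ by Lemma~\ref{lem:psi}(a). Since $T_2^*T_2=I$, the difference $\tr(TST^*)-\tr(XSX^*)$ is affine in $\Theta$ at almost every frequency. Lemma~\ref{lem:psi}(b), with $\Xi=XS^{1/2}$, then shows that $\cL$ is convex in $\Theta$. It is lower semicontinuous in $\Theta$ by Fatou's lemma. It tends to infinity with the norm of $\Theta$, because $T_3ST_3^*\succ0$. Its sublevel sets are therefore weakly compact.

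Fix a stable $\Theta_0$ with $\norm T_\infty<\gamma$. By Lemma~\ref{lem:psi}(d), $\cL(\Theta_0,S)\le F(\Theta_0)$, so the right side of \eqref{eq:c2} is finite. Let $F_1$ be any larger number. We claim that the sets $\{\Theta:\cL(\Theta,S)\le F_1\}$, $S\in\cS$, have a common point. We follow the usual minimax argument \cite{Fan}.

If the claim fails, the sets for some $S_1,\dots,S_n$ already have empty intersection. Then
\[
\{a\in\R^n:\text{ for some }\Theta,\ a_j>\cL(\Theta,S_j)\text{ for all }j\}
\]
is open and convex and omits $(F_1,\dots,F_1)$. A separating hyperplane gives probability weights $\pi_j$ with $\sum_j\pi_j\cL(\Theta,S_j)\ge F_1$ for all $\Theta$. By concavity, $\inf_\Theta\cL(\Theta,\sum_j\pi_jS_j)\ge F_1$. This contradicts the choice of $F_1$. Let $\Theta_*$ be a common point.

\emph{Step 6: a stable controller.}
Every bounded measurable $S\succeq0$ with real Fourier coefficients is a bounded almost-everywhere limit of elements of $\cS$. Indeed, one can take its Fej\'er means plus vanishing multiples of $I$. Thus $\cL(\Theta_*,S)\le F_1$ for all such $S$.

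Take for $S$ large multiples of the projection on the negative eigenspace of $\Lambda$. Since $\psi\ge0$, we conclude that $\Lambda\succeq0$ almost everywhere for $\Theta_*$. So the corresponding $T$ satisfies $\norm T_\infty\le\gamma$, and $\Theta_*=T_2^*(T-T_1)T_3^*(T_3T_3^*)^{-1}$ is bounded.

For $0<\eta<1$, the parameter $\Theta_\eta\defeq(1-\eta)\Theta_*+\eta\Theta_0$ has $\norm T_\infty<\gamma$. Its maximizing spectrum $S_\eta$ from Lemma~\ref{lem:psi}(d) is bounded. By convexity,
\[
F(\Theta_\eta)=\cL(\Theta_\eta,S_\eta)\le(1-\eta)F_1+\eta F(\Theta_0).
\]

The Fej\'er means of $\Theta_\eta$ are real polynomials in $z^{-1}$, and they converge boundedly almost everywhere. The functions $T_1,T_2,T_3$ are uniformly continuous. Hence the map $T$ of the $n$th mean differs uniformly by $o(1)$ from the $n$th Fej\'er mean of the map $T$ of $\Theta_\eta$. Its norm therefore stays below a fixed number smaller than $\gamma$ for large $n$. Dominated convergence gives $F_*\le F(\Theta_\eta)$. Letting $\eta\downarrow0$ gives $F_*\le F_1$, which proves \eqref{eq:c2}.
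\end{proof}

\begin{remark}[Convexity]
By Lemma~\ref{lem:psi}(d), $F$ is a supremum of the convex functions $\cL(\cdot,S)$. So \eqref{eq:F} is a convex program. The approximation in Step 6 shows that parameters with finite impulse response approach its value.
\end{remark}

\section{Achievability}\label{sec:ach}

In this section we place a coder inside a linear loop that nearly attains \eqref{eq:F}. The coding error has mean zero, so its cross term with the disturbance vanishes from the expected cost. Its variance follows the recent energy of the transmitted signal, which both ends know.

\begin{definition}[Shaped loop]\label{def:loop}
Fix a stable $\Theta$ with $\norm T_\infty<\gamma$, and fix $\delta>0$. By spectral factorization, choose stable $D$ and $V$ with stable inverses such that
\begin{align}
D^*D=(U\Lambda^{-1}U^*+\delta I)^{-1},\qquad VV^*=(I+M^*D^*DM)^{-1}. \label{eq:DV}
\end{align}
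Put $\Gamma\defeq DMV$ and $g\defeq|\det\Gamma(\infty)|^{1/m}$. An invertible real matrix can be made lower triangular with constant positive diagonal by orthogonal factors on its two sides \cite{JHL}. Absorbing these factors into $D$ and $V$ preserves \eqref{eq:DV}. So we take $\Gamma(\infty)$ lower triangular with all diagonal entries equal to $g$.

The loop implements \eqref{eq:s} with $s=\Theta r+Vn$, where $n$ is the coding error, and it transmits $o\defeq Du$. From now on, the index $i=0,1,\dots$ runs through the scalar entries of $o$ and $n$ in order, $m$ entries per sample. Triangularity gives
\[
o_i=p_i+gn_i,
\]
where the encoder can compute $p_i$ from its measurements and the errors $n_j$, $j<i$. Given $p_i$, a coder produces a number $o_i$ known to both ends. The encoder records $n_i\defeq(o_i-p_i)/g$, and the controller applies $u=D^{-1}o$.
\end{definition}

Both coders below use the running energy
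\begin{align}
\rho_0\defeq\alpha^2,\qquad\rho_{i+1}\defeq(1-\varepsilon)\rho_i+\varepsilon o_i^2, \label{eq:rho}
\end{align}
where $\alpha>0$ is arbitrary and $0<\varepsilon\le\frac12$.

\begin{definition}[Dithered quantizer]\label{def:q}
Let $d_i$ be shared, independent and uniform on $[0,1)$. Put $\Delta_i\defeq g\sqrt{12\rho_i}$. Let $q_i$ be the integer nearest to $p_i/\Delta_i+d_i$, and set $o_i\defeq\Delta_i(q_i-d_i)$. Define the probability density
\[
\varphi(x)\defeq Z_\varepsilon^{-1}(1-\varepsilon+\varepsilon x^2)^{-1/(2\varepsilon)}
\]
and the weights $\pi_i(q)\defeq\sqrt{12}\,g\,\varphi\big(\sqrt{12}\,g(q-d_i)\big)$ on the integers. The $m$ indices of a sample are sent as one word of the Shannon code for the product of the normalized weights.
\end{definition}

\begin{definition}[Unbiased compander]\label{def:comp}
Fix $0<\eta<1$. With the convention $o_{-1}\defeq\alpha$, put
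\[
\mu_i\defeq\max_{-1\le j<i}\frac{o_j^2}{(i-j)^2},\qquad\sigma_i\defeq\sqrt{\max\{\rho_i,\eta\mu_i\}} .
\]
The channel input and the reconstruction are
\[
a_i\defeq\frac1\eta\sinh^{-1}\!\Big(\frac{\eta\,e^{-\eta^2/2}\,p_i}{g\sigma_i}\Big),\qquad o_i\defeq\frac{g\sigma_i}{\eta}\sinh(\eta\hat a_i).
\]
\end{definition}

The compander is nearly linear for typical signals and logarithmic for large ones. The floor $\eta\mu_i$ decays slowly, which prevents large jumps from recurring often.

\begin{theorem}\label{th:ach}
Assume (A1), (A2) and $\gamma>\gamma_0$.
\begin{itemize}
\item[(i)] For the Gaussian channel with feedback and $k\ge m$ uses per sample,
\[
C_k(\gamma)=\Rs(\gamma)=\sup_{S\in\cS}\RG(S,\gamma).
\]
\item[(ii)] For the bit pipe with a shared seed,
\[
\Rs(\gamma)\le R(\gamma)\le\Rs(\gamma)+\frac m2\log\frac{\pi e}6+1<\Rs(\gamma)+0.255m+1 .
\]
\item[(iii)] If only the encoder has random numbers, Problem~\ref{prob} is solvable over the bit pipe at rate $\Rs(\gamma)+1.9m+1$.
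\end{itemize}
\end{theorem}

\noindent\emph{Proof sketch.}
The filters \eqref{eq:DV} make $m\log(1/g)$ arbitrarily close to $\Rs(\gamma)$. They also guarantee \eqref{eq:gain} whenever $n$ has mean zero and has little more energy than $o$. Both coders meet this condition. The part of the word length or the power that depends on the disturbance is charged to $\ln(\rho_{i+1}/\rho_i)$, which telescopes. On the Gaussian channel, a separate count handles large jumps. The lower bounds come from Theorem~\ref{th:conv}. The full proof is in Appendix~\ref{ap:ach}.

\begin{remark}[The additive term]
The schemes satisfy $\E J_N\le\gamma^2\norm w_N^2+c(\norm{x_0}^2+\alpha^2)$ with $c$ independent of $\alpha$. Thus $\alpha$ plays the role of the inner radius of the initial-state set in \cite{MKH}. It can be made arbitrarily small, and this changes only the constant in \eqref{eq:avg}.
\end{remark}

\begin{remark}[Limiting rate regimes]
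Fixing $K$ in \eqref{eq:main} and letting $\gamma\to\infty$ shows that $\Rs(\gamma)\to h(A)$, which is \eqref{eq:drt}. As $\gamma\downarrow\gamma_0$, choose $K$ with $\norm{T_K}_\infty^2\le(\gamma^2+\gamma_0^2)/2$. The map $U_K$ stays bounded because $Q\succ0$. Hence
\[
\Rs(\gamma)\le\frac m2\log\frac1{\gamma^2-\gamma_0^2}+O(1).
\]
The next section shows that this order can be attained, and also that $\Rs$ can stay bounded.
\end{remark}

\section{Examples}\label{sec:ex}

Let $R_{\det}(\gamma)$ be the infimum of the rates of bit-pipe strategies that solve Problem~\ref{prob} without random numbers. In this section $\epsilon\defeq\gamma^2-\gamma_0^2$.

\begin{proposition}\label{prop}
\begin{itemize}
\item[(a)] Let $x_{t+1}=ax_t+u_t+w_t$ be scalar, with $y_t=x_t$ and $|a|\ge1$. Then $\gamma_0^2=W+a^2Q$. With $\varrho\defeq aQ/\gamma_0^2$, as $\epsilon\downarrow0$,
\[
\Rs(\gamma)=\frac12\log\frac{a^2(1-\varrho^2)R_e}{\epsilon}+o(1),\qquad R_{\det}(\gamma)\ge\log\frac1\epsilon-O(1).
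\]
\item[(b)] Let $x^{(1)}_{t+1}=x_t^{(2)}+u_t+w_t^{(1)}$ and $x^{(2)}_{t+1}=\frac12w_t^{(2)}$, with $y_t=x_t$, $W=I$ and $Q=1$. Then $\gamma_0=1$. For every $\gamma>1$ we have $\Rs(\gamma)\le\frac12$ and $R(\gamma)<1.76$. In contrast, as $\epsilon\downarrow0$,
\[
R_{\det}(\gamma)\ge\frac12\log\frac1\epsilon-O(1).
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The value of $\Rs$ in (a).}
Note that $|\varrho|<1$. The closed loops are
\[
x=z^{-1}(1+f)w,\qquad U=-az^{-1}+(1-az^{-1})f,
\]
where $f=f_1z^{-1}+\cdots$ is any strictly proper stable function. Expanding gives
\[
T^*T=(W+a^2Q)\big(1+2\operatorname{Re}[f(1-\varrho z)]\big)+(W+Q|z-a|^2)|f|^2 .
\]
Let $S_0\defeq(1-\varrho^2)/|1-\varrho z|^2$, so that $\oint S_0=1$ and $\oint\ln S_0=\ln(1-\varrho^2)$. The function $f(1-\varrho z)S_0$ is stable and strictly proper, so its mean is zero. Therefore
\[
\oint T^*T\,S_0=W+a^2Q+\oint(W+Q|z-a|^2)|f|^2S_0 .
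\]
This identifies $\gamma_0$, which is attained at $f=0$.

If $\Lambda>0$, the same identity gives $\oint\Lambda S_0\le\epsilon$ and $f_1=O(\sqrt\epsilon)$. Jensen's inequality gives $\oint\ln\Lambda\le\ln(\epsilon/(1-\varrho^2))$. Jensen's formula gives $\oint\ln|U|\ge\ln|a-f_1|$. By \eqref{eq:inner}, $2h(A)+\oint\ln\Phi=\ln R_e$. The lower bound on $\Rs$ now follows from $F\ge\oint\ln(\Phi|U|^2/\Lambda)$.

For the upper bound, take $f=\epsilon\varrho z^{-1}/(\gamma_0^2(1-\varrho^2))$. Then $\Lambda=\epsilon/S_0+O(\epsilon^2)$ and $|U|=|a|+O(\epsilon)$ uniformly. Since $\Phi\ge Q$, this choice matches the lower bound up to $o(1)$.

\emph{The value of $\Rs$ in (b).}
An impulse in $w^{(1)}$ shows that $\gamma_0\ge1$. The controller $u=-x^{(2)}$ has $T^*T=\operatorname{diag}(1,\frac12)$ and $U=(0,-\frac12z^{-1})$. Also $\Phi=2$ and $h(A)=0$. So $\gamma_0=1$ and $F=\ln(1+1/(2\gamma^2-1))\le\ln2$. Theorem~\ref{th:ach}(ii) gives the bound on $R(\gamma)$.

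\emph{Deterministic strategies.}
For these, \eqref{eq:avg} and \eqref{eq:gain} hold along every path, so we may build $w$ in feedback. Let $x_0=0$, and let $\theta_t$ be independent and uniform on $[1,2]$. We use $\sgn0=1$.

In case (a), put $e_t\defeq ax_t+u_t$, $w_{-1}\defeq0$ and $w_t\defeq\varrho w_{t-1}+\theta_t\sgn e_t$. Then $|w_t|\le2/(1-|\varrho|)$, so \eqref{eq:gain} gives $e_N=O(\sqrt N)$. For $t\ge1$ we have $x_t=w_{t-1}+e_{t-1}$ and $u_t=-aw_{t-1}+e_t-ae_{t-1}$. Hence
\[
Wx_t^2+Qu_t^2\ge\gamma_0^2\big[w_{t-1}^2+2w_{t-1}(e_{t-1}-\varrho e_t)\big].
\]
Since $e_t(w_t-\varrho w_{t-1})\ge|e_t|$, summing over $1\le t\le N$ gives
\[
J_{N+1}\ge\gamma_0^2\norm w_N^2+2\gamma_0^2\sum_{t<N}|e_t|-O(\sqrt N).
\]
Comparison with \eqref{eq:gain} shows that $\bar e\defeq\limsup_N\frac1N\sum_{t<N}\E|e_t|$ is $O(\epsilon)$, uniformly over strategies.

In case (b), put $e_t\defeq x_t^{(2)}+u_t$, $w^{(1)}_t\defeq\epsilon^{-1/2}\sgn e_t$ and $w_t^{(2)}\defeq2\theta_t$. Then
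\[
\frac N\epsilon+\frac2{\sqrt\epsilon}\sum_{t<N}|e_t|\le J_{N+1}\le(1+\epsilon)(N+1)\Big(\frac1\epsilon+16\Big)+b .
\]
So $\bar e=O(\sqrt\epsilon)$.

In both cases, given $\theta_{<t}$ and $u_{t+1}$, the variable $e_{t+1}$ is an affine function of $\theta_t$ with slope at least one in modulus. The differential entropy of $\theta_t$ is zero. That of $e_{t+1}$ is at most $\ln(6\E|e_{t+1}|)$, by comparison with the Laplace law. Therefore
\[
I(\theta_t;u_{t+1}\mid\theta_{<t})\ge-\ln(6\E|e_{t+1}|).
\]
The expected total word length bounds the sum of these terms. By convexity, the rate is at least $-\ln(6\bar e)$. This proves both lower bounds.
\end{proof}

These proofs show where the difference arises. Against a deterministic coder, a disturbance can be aligned with the quantization error, so the error enters the cost at first order. An unbiased random error enters only through its variance.

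\section{Conclusion}
For linear plants satisfying (A1) and (A2), with randomized coding and disturbances fixed in advance, the $\Hinf$ rate-cost problem reduces to the worst case of the LQG one. The convex program \eqref{eq:main} gives the exact threshold for a Gaussian channel with feedback and $k\ge m$. It gives the threshold for a bit pipe up to a gap that depends only on the number of inputs.

We have not determined the exact bit-pipe rate, the case $k<m$, or the best coefficient of $\norm{x_0}^2$. The upper bounds rely on average constraints and do not apply to the fixed alphabets of \cite{MKH}. They also do not cover disturbances that react to the coder's random numbers, such as those generated by unmodeled plant dynamics.

\begin{thebibliography}{99}
\bibitem{MKH} V. Malik, V. Kostina and B. Hassibi, ``Rate-cost trade-offs in $\Hinf$ control with initial state uncertainty,'' arXiv:2609.21270, 2026.
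\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{TSM} S. Tatikonda, A. Sahai and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{Silva} E. I. Silva, M. S. Derpich, J. {\O}stergaard and M. A. Encina, ``A characterization of the minimal average data rate that guarantees a given closed-loop performance level,'' arXiv:1407.0118, 2014.
\bibitem{Tanaka} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{KH} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
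\bibitem{Atay} E. U. Atay, V. Chandrasekaran and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{JRB} E. Johannesson, A. Rantzer and B. Bernhardsson, ``Optimal linear control over channels with signal-to-noise ratio constraints,'' arXiv:1203.6741, 2012.
\bibitem{Elia} N. Elia, ``Design of hybrid systems with guaranteed performance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2000.
\bibitem{FuXie} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{Martins} N. C. Martins, ``Finite gain $\ell_p$ stabilization requires analog control,'' Univ. of Maryland, Tech. Rep. TR 2005-111.
\bibitem{ZY} M. Zamani and G. Yang, ``Input-to-state stabilization of linear systems under data-rate constraints,'' arXiv:2603.28016, 2026.
\bibitem{Sakrison} D. J. Sakrison, ``The rate distortion function for a class of sources,'' \emph{Information and Control}, vol.~15, 1969.
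\bibitem{Ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{LZ} T. Linder and R. Zamir, ``Causal coding of stationary sources and individual sequences with high resolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{DO} M. S. Derpich and J. {\O}stergaard, ``Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Jayant} N. S. Jayant, ``Adaptive quantization with a one-word memory,'' \emph{Bell Syst. Tech. J.}, vol.~52, 1973.
\bibitem{JHL} Y. Jiang, W. W. Hager and J. Li, ``The geometric mean decomposition,'' \emph{Linear Algebra Appl.}, vol.~396, 2005.
\bibitem{Vid} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
\bibitem{WM} N. Wiener and P. Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, 1957.
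\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{Lewis} A. S. Lewis, ``The convex analysis of unitarily invariant matrix functions,'' \emph{J. Convex Anal.}, vol.~2, 1995.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:psi}}\label{ap:psi}
Among matrices $Y$ with given eigenvalues, $\tr(YZ)$ is minimized by one that commutes with $Z$. Hence
\[
\psi(Z)=\sum_jf(\lambda_j(Z)),\qquad f(s)\defeq\inf_{y>0}\{ys+\ln(1+1/y)\}.
\]
The function $f$ is continuous on $[0,\infty)$, and $f(0)=0$. For $s>0$, the minimizer solves $y(y+1)=1/s$, and $f'(s)=y$.

(a) The function $\psi$ is an infimum of nonnegative affine functions, and it is continuous because $f$ is. For the upper bound, take $Y=I/\norm Z$.

(b) We compute $\frac d{d\sigma}[\sigma^2+f(\sigma^2)]=\sigma+\sqrt{\sigma^2+4}$. Thus $\sigma^2+f(\sigma^2)$ is convex and increasing on $[0,\infty)$. The sum of such a function over the singular values is a convex function of the matrix \cite{Lewis}.

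(c) Take $Y=(Z+\Sigma)^{-1}$. The right side of (c) equals
\[
\tr(YZ)-\ln\det Y+\big[\tr((I+Y)\Sigma)-m-\ln\det\Sigma\big].
\]
The bracket is at least $\ln\det(I+Y)$, so the whole expression is at least $\psi(Z)$.

(d) Put $\Omega\defeq X\Lambda^{-1}X^*$. The matrix $Y=(\Omega+\delta I)^{-1}$ satisfies $X^*YX\preceq\Lambda$. Hence
\[
\psi(XSX^*)-\tr(\Lambda S)\le\ln\det(I+\Omega+\delta I),
\]
and we let $\delta\downarrow0$. At the stated $S$ we have $XSX^*=\Omega^2(I+\Omega)^{-1}$ and $\tr(\Lambda S)=\tr\big(\Omega(I+\Omega)^{-1}\big)$. Equality follows from
\[
f\Big(\frac{\tau^2}{1+\tau}\Big)=\frac\tau{1+\tau}+\ln(1+\tau),
\]
where the minimizer for $\tau>0$ is $y=1/\tau$. \qed

\section{Proof of Theorem~\ref{th:ach}}\label{ap:ach}
By Theorem~\ref{th:conv}, only the upper bounds on capacity and rate remain. If $k>m$, append $k-m$ dummy inputs with zero columns in $B$ and unit weight in $Q$. Extending any controller by zero leaves its integral in \eqref{eq:main} unchanged. Discarding the dummy inputs can only lower the cost. So we may assume $k=m$.

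\subsection{The shaped loop}
The filters $D$ and $V$ are stable with stable inverses. So \eqref{eq:inner} and \eqref{eq:DV} give
\[
m\ln\frac1g=h(A)-\oint\ln|\det\Gamma|=h(A)+\frac12\oint\ln\det\big(I+X\Lambda^{-1}X^*+\delta(M^*M)^{-1}\big).
\]
As $\delta\downarrow0$, this tends to $h(A)+\frac12F(\Theta)$. We fix $\Theta$ and $\delta$ so that $m\ln(1/g)$ is as close to $\Rs(\gamma)$ as desired.

\begin{lemma}\label{lem:loop}
There is $\eta_0>0$ with the following property. Suppose that each $n_i$ has mean zero and finite variance, and that for some $b_0\ge0$,
\begin{align}
\E\norm n_N^2\le(1+\eta_0)\E\norm o_N^2+b_0\qquad\text{for all }N. \label{eq:snr}
\end{align}
Then $\E J_N\le\gamma^2\norm w_N^2+c(\norm{x_0}^2+b_0)$ and $\E\norm o_N^2\le c(\cE_N+b_0)$.
\end{lemma}

\begin{proof}
Write $\zeta=\bar\zeta+T_2Vn$ and $o=\bar o+\Gamma n$, where $\bar\zeta$ and $\bar o$ are the signals for $n=0$. They are deterministic, because $r$ does not depend on $u$.

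By \eqref{eq:DV}, $U^*D^*DU\prec\Lambda$ on the whole circle. So the map from $w$ to $(\bar\zeta,\bar o)$ has norm less than $\gamma$. Including the response to $x_0$, we obtain, for some $\gamma_1<\gamma$,
\begin{align}
\norm{\bar\zeta}_N^2+\norm{\bar o}_N^2\le\gamma_1^2\norm w_N^2+c\norm{x_0}^2 . \label{eq:analog}
\end{align}

Also by \eqref{eq:DV}, $V^*V+\Gamma^*\Gamma=I$. Thus $n\mapsto(T_2Vn,\Gamma n)$ is a causal isometry. Since $V$ is invertible on the circle, $\kappa\defeq\norm\Gamma_\infty<1$. The cross terms have mean zero, so
\[
\E J_N+\E\norm o_N^2\le\norm{\bar\zeta}_N^2+\norm{\bar o}_N^2+\E\norm n_N^2,\qquad
\E\norm o_N^2\le\norm{\bar o}_N^2+\kappa^2\E\norm n_N^2 .
\]
Take $\eta_0$ so small that $\kappa^2(1+\eta_0)<1$, and insert \eqref{eq:snr}. This gives
\[
\E J_N\le\norm{\bar\zeta}_N^2+\norm{\bar o}_N^2+\eta_0\E\norm o_N^2+b_0,\qquad
\E\norm o_N^2\le\frac{\norm{\bar o}_N^2+b_0}{1-\kappa^2(1+\eta_0)} .
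\]
For small enough $\eta_0$, both claims follow from \eqref{eq:analog}.
\end{proof}

For all coders below, the second moments are finite by induction on $i$. We also use the following consequences of \eqref{eq:rho}:
\begin{align}
\sum_{i<mN}\rho_i\le\frac{\alpha^2}\varepsilon+\norm o_N^2,\qquad
\sum_{i<mN}\ln\frac{\rho_{i+1}}{\rho_i}\le\ln\Big(1+\frac{\norm o_N^2}{\alpha^2}\Big). \label{eq:tele}
\end{align}

\subsection{The bit pipe}
Use Definition~\ref{def:q}. Given the past, $o_i-p_i$ is uniform on $[-\Delta_i/2,\Delta_i/2]$. So $n_i$ has conditional mean zero and conditional variance $\rho_i$. By \eqref{eq:tele}, condition \eqref{eq:snr} holds with $b_0=\alpha^2/\varepsilon$. Lemma~\ref{lem:loop} gives \eqref{eq:gain}.

The normalizer $\sum_q\pi_i(q)$ has mean $\int\varphi=1$ over $d_i$. The mean of its logarithm is therefore at most zero. Since $\sqrt{12}\,g(q_i-d_i)=o_i/\sqrt{\rho_i}$,
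\[
-\ln\pi_i(q_i)=\ln\frac{Z_\varepsilon}{\sqrt{12}\,g}+\frac1{2\varepsilon}\ln\frac{\rho_{i+1}}{\rho_i}.
\]
The Shannon code adds at most one bit per sample. By \eqref{eq:tele} and Jensen's inequality, the expected total length in nats is at most
\[
N\Big(m\ln\frac1g+m\ln\frac{Z_\varepsilon}{\sqrt{12}}+\ln2\Big)+\frac1{2\varepsilon}\ln\Big(1+\frac{\E\norm o_N^2}{\alpha^2}\Big).
\]
By Lemma~\ref{lem:loop}, the last term fits the allowance in \eqref{eq:avg}. As $\varepsilon\downarrow0$, dominated convergence gives $Z_\varepsilon\to\int e^{(1-x^2)/2}dx=\sqrt{2\pi e}$. This proves (ii).

For (iii), the encoder rounds $p_i$ at random to one of its two neighbors in $2g\sqrt{\rho_i}\,\mathbb Z$, so that the mean is $p_i$. The conditional variance of $n_i$ is at most $\rho_i$, so \eqref{eq:snr} holds as before. Code the index with the weights $\pi(q)=2g\varphi(2gq)$. Their sum is at most $1+2\varphi(0)$, because $\varphi$ is unimodal and $g\le\kappa<1$. Also $\varphi(0)\to1/\sqrt{2\pi}$. The same telescoping now bounds the limiting excess per input by
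\[
\log\Big[\frac{\sqrt{2\pi e}}2\Big(1+\frac2{\sqrt{2\pi}}\Big)\Big]<1.9\text{ bits}.
\]

\subsection{The Gaussian channel}
We first show that a sequence which can only fall slowly cannot make many large upward jumps.

\begin{lemma}\label{lem:jump}
Let $\ell_0,\dots,\ell_n$ lie in an interval of length $\mathcal D$. Suppose that $\ell_{i+j}\ge\ell_i-2\ln(j+1)$ whenever $0\le i\le i+j\le n$. Then, for $\theta\ge2$,
\[
\sum_{i<n:\ \ell_{i+1}-\ell_i\ge2\theta}(\ell_{i+1}-\ell_i)^2\le4\mathcal D^2+8n\,\chi(\theta),\qquad\chi(\theta)\defeq\int_\theta^\infty\frac{s\,ds}{e^{s/2}-2}.
\]
\end{lemma}

\begin{proof}
For $x\in\R$ and $s\ge\theta$, let $\mathcal N(x,s)$ count the indices $i<n$ with $\ell_i\le x$ and $\ell_{i+1}\ge x+s$. A jump of height $y\ge2\theta$ is counted on a set of pairs $(x,s)$ of area $(y-\theta)^2/2\ge y^2/8$. So the sum is at most $8\iint\mathcal N$.

Between two jumps counted by $\mathcal N(x,s)$, the sequence descends from at least $x+s$ to at most $x$. Consider the first index in this stretch at which it is at most $x$, and the last earlier index at which it is at least $x+s$. By hypothesis these indices differ by at least $e^{s/2}-1$. So at least $e^{s/2}-2$ terms of the stretch lie in $(x,x+s)$. Hence
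\[
\mathcal N(x,s)\le\mathbf 1\{\mathcal N(x,s)>0\}+\frac{\#\{i<n:x<\ell_i<x+s\}}{e^{s/2}-2}.
\]
The first term has integral at most $\mathcal D^2/2$. The second has integral $n\chi(\theta)$.
\end{proof}

\emph{Cost.}
Use Definition~\ref{def:comp}. For a standard normal $\xi$,
\[
\E\sinh(\eta(a+\xi))=e^{\eta^2/2}\sinh(\eta a),\qquad
\E\sinh^2(\eta(a+\xi))=e^{2\eta^2}\sinh^2(\eta a)+\tfrac12(e^{2\eta^2}-1).
\]
So $o_i$ has conditional mean $p_i$, and
\[
\E[n_i^2\mid\text{past}]=\frac{e^{\eta^2}-1}{g^2}\,p_i^2+\frac{e^{2\eta^2}-1}{2\eta^2}\,\sigma_i^2 .
\]
We have $\E p_i^2\le\E o_i^2$, $\sigma_i^2\le\rho_i+\eta\mu_i$ and $\sum_{i<mN}\mu_i\le2(\alpha^2+\norm o_N^2)$. Together with \eqref{eq:tele}, these give
\[
\E\norm n_N^2\le(1+O(\eta))\,\E\norm o_N^2+O(\alpha^2/\varepsilon),
\]
where the implied constants depend only on $g$. Fix $\eta$ so small that \eqref{eq:snr} holds for every $\varepsilon$, with $b_0=O(\alpha^2/\varepsilon)$. Lemma~\ref{lem:loop} gives \eqref{eq:gain}.

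\emph{Power.}
Let $\tau_i\defeq o_i^2/\sigma_i^2$, and take a threshold $\lambda\ge\max\{8,2\ln(1/\eta)\}$. We claim that
\begin{align}
g^2\hat a_i^2\le1+\varepsilon e^{2\lambda}+\frac1\varepsilon\ln\frac{\rho_{i+1}}{\rho_i}+c_1(\ln\tau_i)^2\,\mathbf 1\{\tau_i>e^\lambda\}, \label{eq:power}
\end{align}
where $c_1$ depends only on $\eta$ and $g$.

Since $\sigma_i^2\ge\rho_i$, we have $\rho_{i+1}/\rho_i\ge1+\varepsilon(\tau_i-1)$. Since $|\sinh x|\ge|x|$, we have $g^2\hat a_i^2\le\tau_i$. If $\tau_i\le e^\lambda$, the claim follows from $\ln(1+x)\ge x-x^2$, which holds for $x\ge-\frac12$. If $\tau_i>e^\lambda$, then $\rho_{i+1}\ge\rho_i$. In that case $|\hat a_i|=\eta^{-1}\sinh^{-1}(\eta\sqrt{\tau_i}/g)$ is at most a constant times $\ln\tau_i$. This proves \eqref{eq:power}.

Put $\ell_i\defeq\ln\mu_i$. The definition of $\mu_i$ gives $\mu_{i+j}\ge\mu_i/(j+1)^2$. For $i\le mN$, the numbers $\ell_i$ lie in an interval of length
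\[
\mathcal D=2\ln(mN+1)+\ln(1+\norm o_N^2/\alpha^2).
\]
If $\tau_i>e^\lambda$, then $\mu_{i+1}\ge o_i^2\ge\eta\tau_i\mu_i$. Hence $\ell_{i+1}-\ell_i\ge\frac12\ln\tau_i>\lambda/2$.

Sum \eqref{eq:power} over $i<mN$. Using \eqref{eq:tele} and Lemma~\ref{lem:jump} with $\theta=\lambda/4$, we obtain
\[
g^2\sum_{i<mN}\hat a_i^2\le mN\big(1+\varepsilon e^{2\lambda}+32c_1\chi(\lambda/4)\big)+\frac{\mathcal D}\varepsilon+16c_1\mathcal D^2 .
\]
The function $\ln^2(e+x)$ is concave for $x\ge0$. So, by Lemma~\ref{lem:loop}, the last two terms have mean at most $c\ln^2(2+\cE_N)+c\ln^2(2+N)$. The term in $N$ is absorbed by an arbitrarily small increase of $\beta$ in \eqref{eq:avg}.

Choose $\lambda$ large and then $\varepsilon$ small. Since $\E\hat a_i^2=1+\E a_i^2$, condition \eqref{eq:avg} holds with $1+\beta/m$ arbitrarily close to $g^{-2}$. The capacity used is then arbitrarily close to $m\ln(1/g)$, and hence to $\Rs(\gamma)$. Thus $C_k(\gamma)\le\Rs(\gamma)$, and Theorem~\ref{th:conv} gives both equalities in (i). \qed

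\end{document}
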